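# Gradient Descent Can Emulate Message Passing for Multi-Layer Estimation in Rotationally Invariant Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input of a deep generative network can be estimated from a noisy output in two ways. Gradient descent sees the network only through end-to-end gradients of the squared loss. Multi-layer approximate message passing (AMP) multiplies by each weight matrix separately and denoises each hidden layer. We prove that the first kind of access is as powerful as the second. The result covers ReLU networks of any fixed depth, with proportional widths, biases, and rotationally invariant weights of arbitrary bounded spectrum. Noisy gradient descent with a suitable schedule reproduces the AMP estimates of all layers, to any accuracy, in a number of steps that does not depend on the dimension. For a Gaussian input, it suffices to choose the step sizes, the weight decay and the time covariance of the injected noise. As a consequence, the best mean squared error of gradient descent is exactly the limiting error of multi-layer VAMP.

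## I. Introduction

We study the recovery of the features $x^\ell\in\mathbb R^{n_\ell}$, $\ell\in[L]$, from the output $y$ of the network
$$
g^\ell=A_\ell x^\ell+a^\ell,\qquad x^{\ell+1}=\mathrm{ReLU}(g^\ell)\quad(\ell<L),\qquad y=A_Lx^L+\epsilon .\tag{1}
$$
The weights $A_\ell$ and biases $a^\ell$ are known, while the input $x^1$ and the noise $\epsilon$ are not. Write $n=n_1$. Let $g^\ell(z)$, $x^\ell(z)$ and $G(z)=A_Lx^L(z)$ be the vectors produced by an input $z$. The usual way of inverting a generative prior [2] is to run gradient descent on the non-convex loss
$$
f(z)=\tfrac12\|y-G(z)\|^2 .
$$

Guarantees for this method were developed in [3]–[6]. They assume i.i.d. Gaussian weights, no biases, and widths exceeding $n$ by a polynomial in the depth, and they do not identify the exact error. Biases and non-Gaussian weights are named as open directions in [6]. Exact errors are known instead for message passing: ML-AMP [7], ML-VAMP [8], and the ML-RI-GAMP algorithm of Xu, Hou, Liang and Mondelli [1], whose motivation is the lack of a comparable theory for gradient methods. In single-layer models, Bayes AMP is optimal in a class of first-order methods that contains gradient descent [9]–[11]. This bounds the error of gradient descent from below only. Specific gradient dynamics can be tracked exactly [12], and in related models they appear to fall short of AMP [13].

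Depth gives a further reason to expect a gap. AMP keeps separate messages in every hidden layer. A gradient of $f$ mixes all the layers into a single vector of length $n$, which may be much shorter than any of them.

In this paper, we show that there is no gap. For any depth, width ratios and spectra, a bounded number of noisy gradient steps reproduces ML-RI-GAMP and the other layerwise algorithms (Theorem 1). This determines the optimal error of gradient descent (Theorem 2). The method never learns the weights: it evaluates $O(1)$ gradients, while the network has order $n^2$ parameters.

Several tools come from earlier work. We use the conditioning technique for Haar matrices [14], [15], and treat limits of vectors as random variables as in [16]. Model extraction attacks [17], [18] use the fact that the gradient of a ReLU network jumps when one neuron switches. Here a small fraction of all neurons is switched at once, and their interference is controlled by a net argument of restricted isometry type [19]. The removal of memory resembles the compute-and-uncompute method of [20]. The lower bound in Theorem 2 adapts the orthogonalization and sufficient statistic arguments of [10], [11], [21]. The new content of that theorem is that gradient descent attains the bound.

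## II. Gradient descent and layerwise algorithms

By *gradient descent* we mean the iteration
$$
z_1=\zeta_1,\qquad z_{t+1}=\varphi_t(z_t)-\eta_t\nabla f(z_t)+\zeta_{t+1},\qquad t<T.\tag{2}
$$
Here $\eta_t\ge0$, and $\varphi_t:\mathbb R\to\mathbb R$ is Lipschitz and acts component-wise. It represents a step on a separable penalty. The rows of $(\zeta_1,\dots,\zeta_T)$ are i.i.d. centered Gaussian vectors with a non-singular covariance, independent of the model.

A *schedule* consists of $T$, the $\eta_t$, the $\varphi_t$ and this covariance. It is deterministic and does not depend on $n$. It is *linear* if $\varphi_t(z)=\alpha_tz$ with $\alpha_t\in\mathbb R$, which corresponds to a time-varying weight decay.

A *layerwise algorithm* is a finite list of instructions, independent of $n$, that starts from $y$ and the biases. Each instruction either multiplies an available vector by some $A_\ell$ or $A_\ell^T$, or applies a Lipschitz function component-wise to available vectors of one layer. In the output layer, the functions are required to be linear. This restriction reflects the invariance of $f$ under a joint rotation of $A_L$ and $y$. By Theorem 2, it does not increase the optimal error.

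ML-RI-GAMP is a layerwise algorithm once its Onsager coefficients are replaced by their limits, provided its output denoiser is linear. The posterior-mean denoiser used in [1] for Gaussian noise is linear.

## III. Emulation of message passing

### A. Model assumptions

The depth $L\ge2$ is fixed, and each ratio $n_\ell/n$ has a limit in $(0,\infty)$. We take $A_\ell=O_\ell^T\Lambda_\ell Q_\ell$, where $O_\ell,Q_\ell$ are Haar orthogonal matrices. The singular values in $\Lambda_\ell$ are deterministic and uniformly bounded, and their empirical law has a limit that is not concentrated at zero. Independent random spectra with these properties, such as those of Gaussian matrices, are covered by conditioning.

The entries of $x^1$ are i.i.d. with finite, positive variance. The entries of each $a^\ell$ are i.i.d. and bounded, and may be zero. The noise is $\epsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. All these objects are independent. We write $\operatorname{plim}$ for the limit in probability as $n\to\infty$.

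### B. Main results

**Theorem 1.** *Let $\hat x^\ell\in\mathbb R^{n_\ell}$, $\ell\in[L]$, be produced by a layerwise algorithm, and let $\delta>0$. There are a schedule and real numbers $\beta_t^\ell$, all independent of $n$, such that*
$$
\operatorname{plim}\frac1n\|z_T-\hat x^1\|^2\le\delta,\qquad
\operatorname{plim}\frac1n\Big\|\sum_{t=1}^T\beta_t^\ell\,x^\ell(z_t)-\hat x^\ell\Big\|^2\le\delta\quad(2\le\ell\le L).
$$
*If the algorithm uses only linear functions in the input layer, the schedule can be taken linear.*

Thus even a linear schedule reproduces arbitrary non-linear denoisers in all the hidden layers.

To state the optimal error, list the Haar factors as $U_1=Q_1$, $U_2=O_1^T,\dots,U_{2L}=O_L^T$. Let $p_j$ and $q_j=U_jp_j$ be the input and output of $U_j$ in (1), and let $v_j$ be the limiting mean square of their entries. In the *decoupled network*, $q_j$ is instead drawn afresh from $\mathcal N(0,v_jI)$.

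Suppose that in the decoupled network we observe $y$, the biases, and the vectors $(\gamma_j^-)^{1/2}p_j$ and $(\gamma_j^+)^{1/2}q_j$ in independent standard Gaussian noise. Let $\mathcal E_j^+(\gamma)$ and $\mathcal E_j^-(\gamma)$ be the limiting minimum mean squared errors per entry of $p_j$ and $q_j$, respectively. These are low-dimensional integrals. Define
$$
\Gamma_j^\pm(\gamma)=\frac1{\mathcal E_j^\pm(\gamma)}-\frac1{v_j}-\gamma_j^\mp,\qquad
\gamma^{(0)}=0,\quad\gamma^{(t+1)}=\Gamma(\gamma^{(t)}),\qquad
\mathrm{mse}_*=\lim_{t\to\infty}\mathcal E_1^+(\gamma^{(t)}).\tag{3}
$$
This is the state evolution of ML-VAMP with posterior-mean denoisers [8], with forward precisions $1/v_j+\gamma_j^+$. The map $\Gamma$ is monotone (Appendix F), so the limit exists and does not depend on the order of the updates.

**Theorem 2.** *The infimum over all schedules of $\operatorname{plim}\frac1n\|z_T-x^1\|^2$ equals $\mathrm{mse}_*$. If $x^1$ is standard Gaussian, the infimum over linear schedules is the same. No layerwise algorithm has a smaller error, even with non-linear functions in the output layer.*

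When the state evolution has a unique fixed point, $\mathrm{mse}_*$ is the replica prediction for the Bayes-optimal error [8]. The assumptions include the ReLU models simulated in [1].

### C. Proof sketch

The proofs are in the appendix. We first let $n\to\infty$, so that vectors become elements of $L^2$ spaces (Appendix A). Let $\mathcal C$ be the closed space generated from Gaussian vectors by linear combinations and gradients.

A perturbation of $z$ of relative size $\eta$ switches a fraction $O(\eta)$ of the neurons, whose input gradients are nearly orthogonal. A difference of two gradients therefore acts as a threshold gate on each of these neurons separately (Appendix B). Composing and averaging such gates yields all odd component-wise functions (Appendix C).

These gates act on all layers at once, and they cannot tell on which side a neuron is active. We recover the active side from the curvature of $f$, and the layer from the correlation between a neuron's input gradients at two points (Appendix D).

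An induction over the layers then shows that $\mathcal C$ contains the output of every layerwise algorithm. Finally, (2) reaches every element of $\mathcal C$ without memory, because it can store its state at a small scale during a computation (Appendix E).

## IV. Concluding remarks

In deep ReLU models with rotationally invariant weights, layerwise access gives no advantage over gradients of the loss when the number of steps is bounded. Any gap between a particular gradient method and ML-VAMP can be removed by changing its schedule.

The theorems are existence results. We give no explicit bound on $T$, and the schedule depends on the limiting parameters of the model. It uses noise that is correlated in time and factors $\alpha_t$ that may be large or negative, and it need not decrease $f$. Finding short schedules and treating smooth activations remain open.

## References

[1] Y. Xu, T. Hou, S. Liang, M. Mondelli, "Approximate message passing for multi-layer estimation in rotationally invariant models," arXiv:2212.01572.

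[2] A. Bora, A. Jalal, E. Price, A. Dimakis, "Compressed sensing using generative models," ICML, 2017.

[3] P. Hand, V. Voroninski, "Global guarantees for enforcing deep generative priors by empirical risk," IEEE Trans. Inf. Theory, vol. 66, no. 1.

[4] W. Huang, P. Hand, R. Heckel, V. Voroninski, "A provably convergent scheme for compressive sensing under random generative priors," J. Fourier Anal. Appl., 2021.

[5] C. Daskalakis, D. Rohatgi, E. Zampetakis, "Constant-expansion suffices for compressed sensing with generative priors," NeurIPS, 2020.

[6] J. Cocola, "Signal recovery with non-expansive generative network priors," arXiv:2204.13599.

[7] A. Manoel, F. Krzakala, M. Mézard, L. Zdeborová, "Multi-layer generalized linear estimation," ISIT, 2017.

[8] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, A. Fletcher, "Inference with deep generative priors in high dimensions," arXiv:1911.03409.

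[9] M. Celentano, A. Montanari, Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903.

[10] A. Montanari, Y. Wu, "Statistically optimal first order algorithms: a proof via orthogonalization," arXiv:2201.05101.

[11] R. Dudeja, S. Liu, J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," arXiv:2405.18081.

[12] M. Celentano, C. Cheng, A. Montanari, "The high-dimensional asymptotics of first order methods with random data," arXiv:2112.07572.

[13] S. Sarao Mannelli et al., "Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference," Phys. Rev. X, 2020.

[14] S. Rangan, P. Schniter, A. Fletcher, "Vector approximate message passing," IEEE Trans. Inf. Theory, 2019.

[15] Z. Fan, "Approximate message passing algorithms for rotationally invariant matrices," Ann. Statist., 2022.

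[16] G. Yang, "Tensor programs III: neural matrix laws," arXiv:2009.10685.

[17] S. Milli, L. Schmidt, A. Dragan, M. Hardt, "Model reconstruction from model explanations," FAT*, 2019.

[18] N. Carlini, M. Jagielski, I. Mironov, "Cryptanalytic extraction of neural network models," CRYPTO, 2020.

[19] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, "A simple proof of the restricted isometry property for random matrices," Constr. Approx., 2008.

[20] M. Ben-Or, R. Cleve, "Computing algebraic formulas using a constant number of registers," SIAM J. Comput., 1992.

[21] K. Takeuchi, "On the convergence of orthogonal/vector AMP: long-memory message-passing strategy," IEEE Trans. Inf. Theory, 2022.

[22] D. Guo, Y. Wu, S. Shamai, S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," IEEE Trans. Inf. Theory, 2011.

## Appendix

### A. General recursion

A *recursion* is a finite list of instructions that does not depend on $n$. Its vectors live in the $L+1$ layers of (1) and in $L$ spectral layers, the $\ell$-th of which lies between $Q_\ell$ and $O_\ell^T$. In a spectral layer, shorter vectors are padded with zeros, and the singular values and the indicator of the padding are available as vectors.

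The other starting vectors are $x^1$, $\epsilon$, the biases, and *seeds*. Seeds are independent standard Gaussian vectors in $\mathbb R^n$, taken from an uncountable stock. An instruction either multiplies by a Haar factor or its transpose, or applies a function component-wise. The function must have at most linear growth and be continuous almost everywhere under the limit law of its arguments.

**Lemma 1.** *In each layer, the joint empirical law of the vectors of a recursion converges in Wasserstein-2 distance, in probability, to a deterministic law. Consider a multiplication $Uv$, and let $V$ be the span of the earlier inputs and outputs of this Haar factor on the side of $v$. In the limit,*
$$
Uv=U\Pi_Vv+Z,
$$
*where $Z$ is a centered Gaussian, independent of all earlier variables, with the same norm as $v-\Pi_Vv$. The term $U\Pi_Vv$ is a linear combination of the earlier inputs and outputs on the other side.*

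*Proof.* We induct on the instructions. Component-wise steps preserve convergence, and preserve errors of size $o(\sqrt n)$, by the continuous mapping theorem and uniform integrability.

For a multiplication, subtract from $v$ the combination of earlier vectors that has the limiting coefficients of $\Pi_Vv$. If the remainder has limit zero, the multiplication can be deleted at a cost $o(\sqrt n)$. We may therefore assume that the accumulated constraints on $U$ have a non-singular limiting Gram matrix. Given the past, $U$ is a Haar isometry between the orthogonal complements of these constraints [14]. Up to $o(\sqrt n)$, it maps the remainder to a uniform point on a sphere of bounded codimension, and hence to an independent Gaussian vector. ∎

**Limit spaces.** By Kolmogorov's extension theorem, the limits of all recursion vectors in $\mathbb R^{n_{\ell+1}}$ can be realized on one space $(\Omega_\ell,\mu)$, for $0\le\ell\le L$. The same holds for the spectral layers. We give $\Omega_\ell$ the mass $\lim n_{\ell+1}/n$, so that $\langle v,v'\rangle=\operatorname{plim}v^Tv'/n$. Probabilistic terms refer to the normalized measure on each layer.

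Limits of recursion vectors are called *finite* elements. They are dense in $\mathcal H_\ell=L^2(\Omega_\ell)$. In the hidden layers they have all moments, because they are functions of linear growth of Gaussians and biases. Each $A_\ell$ extends to a bounded operator $\mathcal H_{\ell-1}\to\mathcal H_\ell$ with adjoint $A_\ell^T$.

Let $\Omega$ be the disjoint union of $\Omega_1,\dots,\Omega_{L-1}$, let $\mathcal H=L^2(\Omega)$, and write $\mu[\cdot]$ for integration over $\Omega$. A *layer constant* is a function that is constant on each $\Omega_\ell$.

An element *avoids* a finite set $\Xi$ of seeds if it is a limit of recursions that do not use $\Xi$. These elements form a space $L^2(\mathcal B_\Xi)$, and we write $\mathbb E_\Xi$ for conditional expectation given $\mathcal B_\Xi$. Since $A_\ell$ and $A_\ell^T$ both preserve these spaces, they commute with $\mathbb E_\Xi$. Every element avoids all but countably many seeds. We can therefore always pick a *new* seed, avoided by all the elements under consideration.

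**Lemma 2.** *(a) $\mathbb E_\Xi v$ is a limit of averages of copies of $v$ in which $\Xi$ is replaced by disjoint sets of new seeds. Hence the operators $\mathbb E_\Xi$ commute, and they preserve every closed subspace that is invariant under these replacements.*

*(b) Let $v_1,\dots,v_k\in\mathcal H_{\ell-1}$ be limits of recursions in which the Haar factors of $A_\ell$ act only on vectors computed without $\Xi$. Put $\tilde v_i=v_i-\mathbb E_\Xi v_i$. Then the $A_\ell\tilde v_i$ are jointly centered Gaussian and independent of $\mathcal B_\Xi$, and*
$$
\langle A_\ell\tilde v_i,A_\ell\tilde v_j\rangle=\kappa_\ell\langle\tilde v_i,\tilde v_j\rangle,\qquad\kappa_\ell=\lim n_\ell^{-1}\operatorname{tr}A_\ell^TA_\ell>0 .
$$

*Proof.* (a) If the copy $v^{(j)}$ uses $\Xi_j$, then $v^{(j)}-\mathbb E_\Xi v$ is orthogonal to everything that avoids $\Xi_j$. These differences are thus mutually orthogonal and of equal norm, so their averages tend to zero.

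(b) By linearity and continuity, it suffices to treat one finite $v$. Choose a finite $v'$, computed without $\Xi$, within $\delta$ of $\mathbb E_\Xi v$. Run any further recursion that does not use $\Xi$, and then multiply $v-v'$ by $A_\ell$. In Lemma 1, the projection of $v-v'$ has norm at most $\delta$. Hence $Q_\ell(v-v')=Z+O(\delta)$ with $Z$ an independent Gaussian. Since $\Lambda_\ell Z$ is orthogonal to all earlier variables, its image under $O_\ell^T$ is again an independent Gaussian, of squared norm $\kappa_\ell\|Z\|^2$. Let $\delta\to0$. ∎

**Jacobians.** For $z\in\mathcal H_0$, let $D_\ell=\mathbf 1\{g^\ell(z)>0\}$ and define
$$
B_0=I,\qquad E_\ell=A_\ell B_{\ell-1},\qquad B_\ell=D_\ell E_\ell,\qquad J=A_LB_{L-1},\qquad H=J^TJ .
$$
Stacking the hidden layers gives $g,D\in\mathcal H$ and $E:\mathcal H_0\to\mathcal H$. Let $C:\mathcal H\to\mathcal H$ have blocks $C_{k\ell}=A_kD_{k-1}\cdots D_{\ell+1}A_{\ell+1}$ for $k>\ell$, and zero blocks otherwise. Let $F:\mathcal H\to\mathcal H_L$ have blocks $F_\ell$ given by the same product with $k=L$. The gradient and the back-propagated residual are
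$$
\nabla f(z)=J^T(G(z)-y),\qquad b=F^T(G(z)-y).
$$

Call $z$ *regular* if $g(z)\ne0$ almost everywhere. At a regular point, these operators are strongly continuous in $z$, and $\nabla f$ is continuous. If $z$ is also finite, then so is $\nabla f(z)$.

Let $z=\zeta+\tau\xi$, where $\zeta$ avoids the seed $\xi$ and $\tau\ne0$. Applying Lemma 2(b) layer by layer shows that, given $\mathcal B_\xi$, the variable $g$ is Gaussian with mean $m=\mathbb E_\xi g$ and a positive layer-constant variance $s^2$. Hence $z$ is regular. In particular, the iterates of (2) are regular and finite, so all the limits in Theorems 1 and 2 exist.

**Probes.** A *Gaussian point* is a non-zero finite linear combination of seeds. At such a point, let $c$ be the variance of $E\xi_1$ for a new seed $\xi_1$. It is a positive layer constant, equal to the limiting normalized trace of $E_\ell E_\ell^T$. Put $\hat E=E/\sqrt c$.

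A *probe* is a Gaussian point $z=\zeta+\tau\xi$ with $\tau>0$ and a distinguished seed $\xi$ that $\zeta$ avoids. For $w$ avoiding $\xi$, the variables $g$ and $Ew$ are jointly Gaussian given $\mathcal B_\xi$, with layer-constant covariances. Define
$$
\lambda(w)=\frac{\operatorname{Cov}(Ew,g\mid\mathcal B_\xi)}{s^2},\qquad
R(w)=\frac{Ew-\lambda(w)g}{\sqrt c},\qquad
\pi=\frac{\sqrt c}{s}\,\phi\Big(\frac ms\Big),
$$
where $\phi$ is the standard Gaussian density. Then $g-m$ is independent of $\mathcal B_\xi$ and all the $R(w)$ jointly. Moreover,
$$
\lambda(w)=0\quad\text{if }\mathbb E_\Xi w=0\text{ for some }\Xi\text{ that }z\text{ avoids},\tag{4}
$$
because in that case $Ew$ is orthogonal to $g-m$ in each layer.

### B. Perturbations of a probe

Fix a probe $z$ and put $\theta=g/\eta$. The symbols $O$ and $o$ now refer to $\eta\downarrow0$. Let $r=Ew$, where $w$ is finite and computed without $\xi$, and let $u\in\mathcal H_0$ avoid $\xi$. For every $k$, and uniformly in $M,\beta>0$,
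$$
\mu\bigg[\frac{1+|b|^k+|r|^k+|Eu|^2}{(1+|\theta|)^{3/2}}\bigg]=O(\eta),\qquad
\mu(|\theta|<M,\ |b|<\beta)=O(M\beta\eta).\tag{5}
$$

For $r$ and $Eu$, write them as $\sqrt cR+\lambda g$. Given $R$, the variable $g$ has a bounded density. Unconditionally, $g$ is a Gaussian plus an independent bounded bias. These two facts give the bound.

For $b$, apply Lemma 1 to the forward passes at $z$ and $x^1$, then to the backward pass of $G(z)-G(x^1)$, and last to that of $\epsilon$. This gives
$$
b=k_1\mathrm{ReLU}(g)+k_2\mathrm{ReLU}(g(x^1))+Z-F^T\epsilon,
$$
with layer constants $k_1,k_2$ and a Gaussian $Z$ independent of the forward passes. In the last pass, every input is orthogonal to all earlier variables. So $F^T\epsilon$ is a non-degenerate Gaussian independent of $g$ and of the other terms. Given $g$, the variable $b$ therefore has a bounded density and $k$-th moment $O(1+|g|^k)$. This proves (5).

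A family of sets $S=S_\eta\subset\Omega$ is *thin* if $\mu[(1+\theta^2)1_S]=O(\eta)$. By (5), the *windows* $\{|\theta|\le M\}$ and the sets $\{|\theta|\le M(|b|+|r|)\}$ are thin. For any thin $S$, Cauchy–Schwarz gives $\|1_Sb\|+\|1_Sr\|=O(\sqrt\eta)$.

A thin $S$ is *negligible* if its intersection with each window has measure $o(\eta)$. In that case $\mu[(1+|\theta|)^{27/14}1_S]=o(\eta)$, since $27/14<2$. Hölder's inequality with exponents $8$ and $8/7$, together with (5), gives $\mu[b^2(1+|\theta|)^{3/2}1_S]=o(\eta)$. Hence, for negligible $S$,
$$
\|b1_S\|=o(\sqrt\eta),\qquad\mu[\,|b\,Eu|\,1_S]=o(\eta).\tag{6}
$$

**Lemma 3.** *Let $z'=z+\eta(w+v_\eta)$, with $w$ as above and $\|v_\eta\|=O(\sqrt\eta)$. Then $S=\{D(z')\ne D(z)\}$ is thin, and*
$$
(g(z')-g)/\eta=Ew+Ev_\eta+e,\tag{7}
$$
$$
\nabla f(z')-\nabla f(z)=E^T\big(-\operatorname{sgn}(\theta)\,b\,1_S+e'\big)+\eta Hw+O(\eta^{3/2}).\tag{8}
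$$
*Here $e$ has norm $O(\eta)$ on each window, and $e'$ is supported on $S$ with norm $O(\eta)$.*

*Proof.* Write $g',D',b'$ for the quantities at $z'$. Put $q=(D'-D)g'$ and $p=(D'-D)b'$. Telescoping through the layers gives the exact identities
$$
g'-g=E(z'-z)+Cq,\qquad G(z')-G(z)=J(z'-z)+Fq,
$$
$$
b'-b=C^Tp+F^T(G(z')-G(z)),\qquad\nabla f(z')-\nabla f(z)=E^Tp+J^T(G(z')-G(z)).
$$
Let $\Delta=(g'-g)/\eta$. On $S$ we have $|\theta|\le|\Delta|$ and $|q|\le\eta|\Delta|$.

Suppose that $\|\Delta-r\|=O(\sqrt\eta)$ in layer $\ell$, as is the case for $\ell=1$. In that layer, $S$ is covered by the thin sets
$$
\{|\theta|\le1\},\qquad\{|\theta|\le2|r|\},\qquad\{1<|\theta|\le2|\Delta-r|\}.
$$
Hence $\|q_\ell\|=O(\eta^{3/2})$. As $C$ is strictly lower triangular, induction on $\ell$ shows that $S$ is thin and $\|q\|=O(\eta^{3/2})$. Lemma 8 then gives (7), with $e=Cq/\eta$.

A descending induction in the third identity gives $\|p\|=O(\sqrt\eta)$. Lemma 8 then gives $\|1_S(b'-b)\|=O(\eta)$. The fourth identity is now (8), with $e'=(D'-D)(b'-b)$. ∎

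**Lemma 4.** *Let $\ell<L$ and let $u\in\mathcal H_\ell$ avoid $\xi$. If $B_\ell(\xi)^Tu=0$, then $u=0$. Consequently, the vectors $B_\ell(\zeta)w$, over all Gaussian points $\zeta$ and all $w\in\mathcal H_0$, span a dense subspace of $\mathcal H_\ell$.*

*Proof.* The case $\ell=0$ is trivial. Otherwise, take $z=\xi$ and $z'=\sqrt{1-\eta^2}\,\xi+\eta\xi'$ with $\xi'$ new. By equality in law, $B_\ell(z')^Tu=0$ too. Telescoping gives
$$
0=B_\ell(z')^Tu-B_\ell(z)^Tu=E^Tp,
$$
where $p$ is supported on the thin set $S$ of Lemma 3 and $p_\ell=(D_\ell'-D_\ell)u$. By Lemma 8, $p=0$ for small $\eta$. Given $\mathcal B_{\xi'}$, both $u$ and $D$ are fixed, while $g(z')$ is a non-degenerate Gaussian. So $D_\ell'\neq D_\ell$ has positive conditional probability almost everywhere, and $u=0$. ∎

### C. Component-wise functions from gradients

Let $\mathcal C_0$ be the smallest linear space of finite elements of $\mathcal H_0$ that contains the seeds and contains $\nabla f(w)$ for every regular $w\in\mathcal C_0$. When non-linear schedules are allowed, we also require closure under scalar Lipschitz functions. The arguments below apply to both versions.

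Let $\mathcal C$ be the closure of $\mathcal C_0$. Both $\mathcal C$ and $\mathcal C^\perp$ are invariant under permutations of the seeds, and hence under every $\mathbb E_\Xi$.

**Lemma 5.** *Let $z$ be a probe, and let $u\in\mathcal C^\perp$ and $w_1,\dots,w_k\in\mathcal C$ avoid its seed $\xi$. For every odd bounded Lipschitz function $\psi$,*
$$
\big\langle\pi R(u),\ \psi(R(w_1),\dots,R(w_k))\big\rangle=0 .\tag{9}
$$
*Moreover, $H(\zeta)\mathcal C\subset\mathcal C$ for every Gaussian point $\zeta$.*

*Proof.* By continuity, and by renaming $\xi$ in approximating sequences, we may assume that the $w_j$ lie in $\mathcal C_0$ and are computed without $\xi$. Append $K$ new seeds $w_{k+1},\dots,w_{k+K}$, and put $r_j=Ew_j$.

*Step 1: a limit measure.* Consider the image of $\mu/\eta$ under $(\ell,\theta,b,r)$. By (5), it converges vaguely, along a sequence $\eta\downarrow0$, to a measure $\nu$ with $\nu(\theta b=0)=0$. We work along this sequence. Also by (5), the integrals converge for every function that is $\nu$-a.e. continuous, polynomially bounded, and supported in some set $\{|\theta|\le M(|b|+|r|)\}$.

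Define $\omega_0=cb/|\theta|$ and $\omega_j=r_j/\theta$. For a function $h$ of $\omega$, put
$$
P_h=\operatorname{sgn}(\theta)\,b\,h(\omega),
$$
and write $P_{\mathcal A}$ when $h=1_{\mathcal A}$. Call a set $\mathcal A$ *realized* if it is bounded away from the origin, $1_{\mathcal A}(\omega)$ is $\nu$-a.e. continuous, and $\mathcal C_0$ contains elements equal to $E^TP_{\mathcal A}+o(\sqrt\eta)$. The first condition makes $\{\omega\in\mathcal A\}$ thin.

*Step 2: threshold gates.* Given finitely many realized sets $\mathcal A_i$, possibly none, let
$$
d(\omega)=\sum_{j\ge1}\alpha_j\omega_j+\omega_0\sum_i\alpha_i'1_{\mathcal A_i}(\omega),\qquad\mathcal A=\{d<-1\},\qquad w=\sum_j\alpha_jw_j .
$$
Assume $\nu(d=-1)=0$. This holds after multiplying all the coefficients by any number outside a countable set. We claim that $\mathcal A$ is realized and that
$$
\langle Eu,P_{\mathcal A}\rangle=\eta\langle u,Hw\rangle+o(\eta).\tag{10}
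$$

The first two conditions for being realized are clear. Choose $v_\eta\in\mathcal C_0$ equal to $E^T\sum_i\alpha_i'P_{\mathcal A_i}+o(\sqrt\eta)$. Adding $\eta$ times a new seed to $v_\eta$ makes $z'=z+\eta(w+v_\eta)$ regular. By (7) and Lemma 8, on each window,
$$
g(z')/\eta=\theta\,(1+d(\omega))+o(\sqrt\eta)\quad\text{in norm}.
$$
The error tends to zero in $(\mu/\eta)$-measure, and $\nu(\theta(1+d)=0)=0$. Hence the switching set $S$ differs from $\{\omega\in\mathcal A\}$ by a negligible set.

By (6) and (8), the element $\nabla f(z)-\nabla f(z')\in\mathcal C_0$ realizes $\mathcal A$. Its inner product with $u$ is zero. This gives (10), by (6) and the bound $|\langle Eu,e'\rangle|\le\|1_SEu\|\,O(\eta)=o(\eta)$.

*Step 3: closure.* Let $\mathsf m$ be the image of $b^2(1+|\theta|)^2\nu$ under $\omega$. It is finite on sets bounded away from the origin, and $\mathsf m(\omega_0=0)=0$. Let $\mathcal S\subset L^2(\mathsf m)$ be the closed span of the indicators obtained in Step 2 with all $\alpha_j=0$.

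For realized sets $\mathcal A_i$ and generic $\beta>0$, the indicator of $\{|\omega_0|\sum_i1_{\mathcal A_i}>\beta\}$ is a sum of two such indicators. Letting $\beta\downarrow0$ shows that $\mathcal S$ contains the indicator of every finite union of realized sets. By inclusion–exclusion, it contains those of finite intersections.

For generic $\beta,\beta'>0$, the half-spaces $\{\pm\omega_j>\beta\}$, $j\ge1$, are realized, and so are their intersections with $\{\pm\omega_0>\beta'\}$. By the monotone class theorem, $\mathcal S$ contains every $h\in L^2(\mathsf m)$ supported in finitely many of these half-spaces.

Suppose that, for such an $h$, the function $P_h$ meets the conditions of Step 1. For any finite combination $h'$ of the generators of $\mathcal S$, (10) gives $\langle Eu,P_{h'}\rangle=o(\eta)$. By (5) and Cauchy–Schwarz,
$$
\limsup\eta^{-1}|\langle Eu,P_h-P_{h'}\rangle|\le\mathrm{const}\cdot\|h-h'\|_{L^2(\mathsf m)}.
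$$
Therefore
$$
\langle Eu,P_h\rangle=o(\eta).\tag{11}
$$
Comparing (10) and (11) for a half-space gives $\langle u,H(z)w_j\rangle=0$. For given $\zeta$, $u$ and $w_j$, take $\xi$ new and let $\tau\to0$. This proves $H(\zeta)\mathcal C\subset\mathcal C$.

*Step 4: removing $b$.* Let $N(r)=(K^{-1}\sum_{j>k}r_j^2)^{1/2}$ and take
$$
h(\omega)=\omega_0^{-1}(N(\omega)-1)_+\,\psi(\omega_{1:k}/N(\omega)).
$$
Since $\psi$ is odd, $P_h=c^{-1}(N(r)-|\theta|)_+\,\psi(r_{1:k}/N(r))$, so (11) applies.

Write $R_j=R(w_j)$. Substitute $r_j=\sqrt cR_j+\lambda(w_j)\eta\theta$, and do the same for $Eu$. Given $\mathcal B_\xi$ and all the $R$ variables, the density of $g$ is bounded and continuous, and it equals $\pi/\sqrt c$ at zero. Integrating over $\theta$, dominated convergence gives
$$
0=\lim\eta^{-1}\langle Eu,P_h\rangle=\mu\big[\pi R(u)\,N(R)^2\,\psi(R_{1:k}/N(R))\big].
$$
By (4) and Lemma 2(b), the $R_j$ with $j>k$ are i.i.d. standard Gaussians. So $N(R)\to1$ in $L^4$ as $K\to\infty$, which proves (9). ∎

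### D. Separating the layers

**Lemma 6.** *Let $z$ be a probe with seed $\xi$. Let $\mathcal G$ be the completed $\sigma$-algebra on $\Omega$ generated by the $R(w)$, for $w\in\mathcal C$ avoiding $\xi$.*

*(a) If $u\in\mathcal C^\perp$ avoids $\xi$, then $\pi R(u)$ is orthogonal to $L^2(\mathcal G)$.*

*(b) The sets $\Omega_\ell$ and the function $\pi$ are $\mathcal G$-measurable. So are $g(\zeta')$ and $E(\zeta')w$, for every Gaussian point $\zeta'$ and every $w\in\mathcal C$ that avoid $\xi$.*

*Proof.* (a) Let $\mathcal O\subset\mathcal H$ be the closure of the odd functions appearing in (9). It is stable under odd scalar Lipschitz maps, and under multiplication by even bounded Lipschitz functions of the $R(w)$. It therefore suffices to prove $1\in\mathcal O$, since then $\mathcal O=L^2(\mathcal G)$.

Let $\xi_1$ be new. By Lemma 5, $H(\zeta')\xi_1\in\mathcal C$. By (4) and Lemma 9(b),
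$$
\mathbb E_{\xi_1}\big[R(H(\zeta')\xi_1)\,\sin R(\xi_1)\big]=k_0+k_1D(\zeta'),\tag{12}
$$
where $k_0$ and $k_1>0$ are layer constants.

Take $\zeta'$ to be another new seed $\xi'$. The product of the bracket in (12) with $\tanh R(\xi')$ is odd, so it lies in $\mathcal O$ by truncation. Averaging over $\xi_1$ and $\xi'$, Lemma 2(a) gives
$$
h_0:=k_1\,\mathbb E_{\xi'}[D(\xi')\tanh R(\xi')]\in\mathcal O .
$$

Given $\mathcal B_{\xi'}$, the variables $g^\ell(\xi')$ and $E_\ell(z)\xi'$ are jointly Gaussian, and the second is centered. Let $\chi_\ell$ be their covariance. Clearly $\chi_1>0$. By Lemma 2(b) and Gaussian integration by parts, $\chi_{\ell+1}$ is a positive multiple of $\chi_\ell\langle D_\ell(z),\mathbb E_{\xi'}D_\ell(\xi')\rangle$. Thus all $\chi_\ell$ are positive, and $h_0>0$ almost everywhere. Hence $1=\lim_{M\to\infty}\tanh(Mh_0)\in\mathcal O$.

(b) Let $z'=\zeta'+\tau'\xi'$ be a probe that avoids $\xi$, with $\xi'$ new, and mark its objects by primes. Let $h=1$ or $h=R'(w)$. For $d\in\{2,3\}$, take new seeds $\Xi=\{\xi_1,\dots,\xi_d\}$ and put
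$$
Y=\prod_{j\le d}\sin R(\xi_j),\qquad Y'=\prod_{j\le d}\sin R'(\xi_j).
$$
Apply (a) to the probe $z'$ and the function $hY'$. The term containing $\lambda'(u)g'$ vanishes because $\mathbb E_\Xi Y'=0$. Hence $\hat E'^T(\pi'hY')$ is orthogonal to every $u\in\mathcal C^\perp$ that avoids $\xi'$. As $\mathbb E_{\xi'}$ preserves $\mathcal C^\perp$, we get
$$
v:=\mathbb E_{\xi'}\hat E'^T(\pi'hY')\in\mathcal C .
$$

This element avoids $\xi$, and $\mathbb E_\Xi v=0$, so $R(v)=\hat Ev$ by (4). By Lemmas 2(a) and 9(a), the function
$$
\mathbb E_\Xi[YR(v)]=\rho\,(\mathrm e^{-1}\sinh\rho)^d\,\pi'\,\mathbb E_{\xi'}h\tag{13}
$$
is $\mathcal G$-measurable. Take $h=1$ and divide the case $d=3$ by the case $d=2$. This shows that $\rho$ is measurable. Its values on the layers are distinct, so each $\Omega_\ell$ is measurable. By (13), so are $\pi'$ and $\mathbb E_{\xi'}R'(w)$. The choice $(\zeta',\tau')=(\zeta,\tau)$ gives $\pi'=\pi$.

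Now (12), applied at $z'$, shows that $D(z')$ is measurable. So is $\mathbb E_{\xi'}D(z')=\Phi(m'/s')$, where $\Phi$ is the Gaussian distribution function. Therefore both
$$
m'=\mathbb E_{\xi'}g(z')\qquad\text{and}\qquad\mathbb E_{\xi'}E(z')w=\sqrt{c'}\,\mathbb E_{\xi'}R'(w)+\lambda'(w)m'
$$
are measurable. As $\tau'\to0$, they converge to $g(\zeta')$ and $E(\zeta')w$. ∎

### E. Proof of Theorem 1

Define $\mathcal V_0=\mathcal C$. For $1\le\ell<L$, let $\mathcal V_\ell$ be the $L^2$ space of the $\sigma$-algebra generated by $a^\ell$ and $A_\ell\mathcal V_{\ell-1}$. Let $\mathcal V_L$ be the closure of $A_L\mathcal V_{L-1}+\mathbb Ry$. These spaces are invariant under permutations of the seeds. By construction, $A_\ell\mathcal V_{\ell-1}\subset\mathcal V_\ell$, and $x^\ell(\zeta)\in\mathcal V_{\ell-1}$ for every Gaussian point $\zeta$.

**Lemma 7.** *For all $\ell\in[L]$, we have $A_\ell^T\mathcal V_\ell\subset\mathcal V_{\ell-1}$. Moreover, $\mathcal V_{\ell-1}$ is the closed span of the vectors $B_{\ell-1}(\zeta)w$, over Gaussian points $\zeta$ and $w\in\mathcal C$.*

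*Proof.* Assume the inclusion for all indices below $\ell$, and write $B=B_{\ell-1}$ and $\mathcal V=\mathcal V_{\ell-1}$. Multiplication by $D_k(\zeta)$ preserves both $\mathcal V_k$ and $\mathcal V_k^\perp$. Hence $B(\zeta)$ maps $\mathcal C$ into $\mathcal V$ and $\mathcal C^\perp$ into $\mathcal V^\perp$. By Lemma 4,
$$
\mathcal V=\overline{\operatorname{span}}\bigcup_\zeta B(\zeta)\mathcal C,\qquad
\mathcal V^\perp=\overline{\operatorname{span}}\bigcup_\zeta B(\zeta)\mathcal C^\perp .\tag{14}
$$

*The case $\ell<L$.* By (14), the $\sigma$-algebra defining $\mathcal V_\ell$ is generated by the variables $g^\ell(\zeta')$ and $E_\ell(\zeta')w$, with $w\in\mathcal C$. Let $h$ be a bounded function of finitely many of them, extended by zero to the other layers.

Fix $u\in\mathcal C^\perp$ and a Gaussian point $\zeta$, and take the probe $z=\zeta+\tau\xi$ with $\xi$ new. By Lemma 6, $\pi R(u)$ is orthogonal to $h1_{\{\pi>\beta\}}/\pi$. Letting $\beta\downarrow0$ gives $\langle R(u),h\rangle=0$.

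By Lemma 2(b), the value of $\lambda(u)$ on layer $\ell$ is proportional to
$$
\big\langle(I-\mathbb E_\xi)B(z)u,\ (I-\mathbb E_\xi)x^\ell(z)\big\rangle .
$$
This is zero, because the first vector lies in $\mathcal V^\perp$ and the second in $\mathcal V$. Hence $\langle A_\ell B(z)u,h\rangle=0$. Let $\tau\to0$ and use (14). We obtain $A_\ell\mathcal V^\perp\perp\mathcal V_\ell$, which is the desired inclusion.

*The case $\ell=L$.* For $u\in\mathcal H_{L-1}$, take a new $\xi$, write $B=B(\xi)$, and put $\Sigma u=\mathbb E_\xi BB^Tu$. By Lemma 2(a), this does not depend on $\xi$. The operator $\Sigma$ is bounded and self-adjoint, and it preserves $\mathcal V$ and $\mathcal V^\perp$. Since $\langle u,\Sigma u\rangle=\|B^Tu\|^2$, Lemma 4 shows that it is injective. So it maps each of these two spaces onto a dense subspace of that space.

Let $u\in\mathcal V^\perp$ and $v\in\mathcal V$. Then $B^Tu\in\mathcal C^\perp$ and $B^Tv\in\mathcal C$. By Lemma 5 and Lemma 2(b),
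$$
0=\langle B^Tu,H(\xi)B^Tv\rangle=\langle A_L\Sigma u,A_L\Sigma v\rangle+\kappa_L\langle BB^Tu-\Sigma u,\ BB^Tv-\Sigma v\rangle .
$$
The last term pairs $\mathcal V^\perp$ with $\mathcal V$, so it vanishes. By density, $A_L^TA_L\mathcal V\subset\mathcal V$.

Finally, $\nabla f(\zeta)=B(\zeta)^TA_L^T(A_Lx^L(\zeta)-y)$ lies in $\mathcal C$. It follows that $B(\zeta)^TA_L^Ty\in\mathcal C$ for every Gaussian point $\zeta$. By (14), $A_L^Ty\in\mathcal V$. ∎

**Layerwise algorithms stay in these spaces.** The spaces $\mathcal V_\ell$ contain $y$ and the biases. By Lemma 7, they are mapped into one another by the $A_\ell$ and $A_\ell^T$. The hidden ones are closed under component-wise Lipschitz functions.

In the non-linear version, the same is true of $\mathcal C$. Indeed, it contains the sines and cosines of its elements, so it is the $L^2$ space of the $\sigma$-algebra that they generate. Hence, in both cases of the theorem, $\hat x^\ell\in\mathcal V_{\ell-1}$ for all $\ell$.

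**Removing memory.** Let $\mathcal T$ be the set of $w\in\mathcal H_0$ with the following property: from every state $z$ of (2), and for every real $\beta$, the schedule can be continued so as to end arbitrarily close to $z+\beta w$. In each step we add an arbitrarily small multiple of a new seed, which keeps the noise covariance non-singular. The set $\mathcal T$ is a closed linear space, and it contains the seeds.

Let $w\in\mathcal T$ be regular, and fix a small $\alpha\ne0$ with $\alpha\beta\le0$. Starting from $z$, perform the following moves, each with error $O(\alpha^2)$.

1. Multiply the state by $\alpha$.
2. Translate it by $w$, reaching $z'=w+\alpha z+O(\alpha^2)$.
3. Take a gradient step of size $-\alpha\beta\ge0$.
4. Translate by $-w$.
5. Multiply by $1/\alpha$.

The result is $z+\beta\nabla f(z')+O(\alpha)$, which tends to $z+\beta\nabla f(w)$ as $\alpha\to0$. Thus $\nabla f(w)\in\mathcal T$, and only linear steps were added.

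For non-linear schedules, replace the third move by $z'\mapsto z'+\alpha\beta\varphi(z')$. This shows that $\varphi(w)\in\mathcal T$ for every $w\in\mathcal T$ and every Lipschitz $\varphi$. In both versions, $\mathcal C\subset\mathcal T$.

**Conclusion.** Gaussian points are regular, so dominated convergence gives
$$
B_{\ell-1}(\zeta)w=\lim_{\eta\to0}\frac{x^\ell(\zeta+\eta w)-x^\ell(\zeta)}{\eta}.
$$
By Lemma 7, each $\hat x^\ell$ is therefore arbitrarily close to a finite combination of vectors $x^\ell(w_i)$ with $w_i\in\mathcal C$. Steer (2) close to each $w_i$ in turn, and finally close to $\hat x^1$. Since the maps $x^\ell(\cdot)$ are Lipschitz, this proves Theorem 1. ∎

### F. Proof of Theorem 2

Each $\mathcal E_j^\pm$ is positive, at most $v_j$, and non-increasing in $\gamma$. Its derivative in $\gamma_j^\mp$ is minus the mean of the squared posterior variance [22], and is therefore at most $-(\mathcal E_j^\pm)^2$. Hence $\Gamma$ is non-decreasing and $\Gamma(0)\ge0$. So $\gamma^{(t)}$ is non-decreasing in $t$.

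**Lower bound.** Consider any recursion that first generates $y$, and afterwards starts only from $y$, the biases, the spectra and seeds. This covers (2) and all layerwise algorithms. Call the variables of the second phase *known*.

Let $V_j$ and $U_jV_j$ be the spans of the inputs and outputs of $U_j$ in that phase, on its two sides. Let $r_j$ be the squared distance per entry from $p_j$ to $V_j$. We show by induction that, for some $\gamma$, the known variables are functions of independent noise and of the observations of the decoupled network at precisions $\gamma$, and that
$$
1/r_j=1/v_j+\gamma_j^++\gamma_j^- .\tag{15}
$$
By Lemma 1, this holds initially with $\gamma=0$. Component-wise steps preserve it.

Suppose that a known $v$ is multiplied by $U_j$. We may take $v\perp V_j$ with unit mean square. Let $\beta$ be the mean of $vp_j$. The new value of $r_j$ is $r_j-\beta^2$. It is the error of a known estimate of $p_j$, so it is at least $\mathcal E_j^+(\gamma)$. Lemma 1 gives
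$$
U_jv=\frac\beta{r_j}\big(q_j-\Pi_{U_jV_j}q_j\big)+\sqrt{1-\beta^2/r_j}\;Z,
$$
where $Z$ is an independent standard Gaussian. The projection is a fixed linear combination of known variables. So $U_jv$ amounts to one more Gaussian observation of $q_j$, of precision
$$
\frac{\beta^2}{r_j(r_j-\beta^2)}=\frac1{r_j-\beta^2}-\frac1{r_j}.
$$
Precisions of independent observations add. Hence (15) is preserved, and the new $\gamma_j^+$ is at most $\Gamma_j^+(\gamma)$. Multiplication by $U_j^T$ is symmetric.

After $t$ multiplications we thus have $\gamma\le\gamma^{(t)}$. Every known estimate of $x^1$ has error at least $\mathcal E_1^+(\gamma^{(t)})\ge\mathrm{mse}_*$.

**Attainment.** If the vector multiplied by $U_j$ is the posterior mean of $p_j$, then the new $\gamma_j^+$ equals $\Gamma_j^+(\gamma)$. The same holds for $U_j^T$, $q_j$ and $\gamma_j^-$. Posterior means are continuous with linear growth, so they are valid instructions. After $t$ sweeps of these updates, $\gamma\ge\gamma^{(t)}$. The error of the posterior mean $\hat x^1$ therefore tends to $\mathrm{mse}_*$ as $t\to\infty$.

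We claim that every vector computed in these sweeps lies in one of the spaces $\mathcal V_\ell$, $Q_\ell\mathcal V_{\ell-1}$ or $O_\ell\mathcal V_\ell$, according to its position. Haar factors preserve this property, so it remains to check the posterior means.

- In a hidden layer, $\mathcal V_\ell$ is the $L^2$ space of a $\sigma$-algebra and contains the bias.
- In the output layer, the posterior mean is linear.
- In a spectral layer, the posterior means are $\hat q=(k_1I+k_2\Lambda_\ell^T\Lambda_\ell)^{-1}(v+\Lambda_\ell^Tv')$ and $\Lambda_\ell\hat q$. Here $k_1>0$, $k_2\ge0$, $v\in Q_\ell\mathcal V_{\ell-1}$ and $v'\in O_\ell\mathcal V_\ell$. The inverse is a norm limit of polynomials in $\Lambda_\ell^T\Lambda_\ell$, so Lemma 7 applies.
- In the input layer, the posterior mean lies in the non-linear version of $\mathcal C$. For a standard Gaussian prior it is linear, so the linear version suffices.

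Thus $\hat x^1\in\mathcal C\subset\mathcal T$, and (2) approximates it arbitrarily well. ∎

### G. Useful lemmas

Both lemmas below are proved at finite $n$, with probability tending to one. Condition on the biases and on the forward passes at one or two Gaussian points. The weights are then independent, and each $A_\ell$ is constrained only on at most two vectors. So their law is unchanged if one $A_\ell$ is replaced by $WA_\ell$, where $W$ is Haar among the orthogonal matrices that fix the outputs of $A_\ell$. The same holds for $A_\ell W$, where $W$ fixes the inputs.

Let $X$ have bounded norm and be independent of $W$, and let $v,v'$ be unit vectors orthogonal to the fixed vectors. Let $v''$ be any unit vector. By concentration on the sphere and polarization, the quantities
$$
v^TWXv''\qquad\text{and}\qquad v^TWXW^Tv'-\overline{\operatorname{tr}}(X)\,v^Tv'\tag{16}
$$
have sub-Gaussian tails at scale $O(n^{-1/2})$. Here $\overline{\operatorname{tr}}$ is the normalized trace, and $X$ is square in the second expression.

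After the replacement $A_\ell\to WA_\ell$, the blocks $C_{\ell k}$ and $E_\ell(z)E_k(z')^T$ with $k<\ell$ have the form $WX$. The block $E_\ell(z)E_\ell(z')^T$ has the form $WXW^T$. Blocks with $k>\ell$ are handled by transposition.

**Lemma 8.** *For a probe and thin sets $S,S'$,*
$$
\|1_S(EE^T-c)1_{S'}\|_{\rm op}+\|1_SC1_{S'}\|_{\rm op}=O(\sqrt\eta).
$$

*Proof.* Fix $M$ and $\eta$, and consider the sets of neurons with $\sum_{i\in S}(1+\theta_i^2)\le M\eta n$. Each has at most $M\eta n$ elements. Their number is at most
$$
\mathrm e^{M\eta n}\prod_i(1+\mathrm e^{-\theta_i^2})=\mathrm e^{O(\eta n)},
$$
because $n^{-1}\sum_i\mathrm e^{-\theta_i^2}\to\mu[\mathrm e^{-\theta^2}]=O(\eta)$. Taking a $1/4$-net of the unit sphere over each set gives $\mathrm e^{O(\eta n)}$ vectors in total. These are determined by the forward pass.

The fixed vector $g^\ell-a^\ell$ has norm of order $\sqrt n$, and its restriction to any such set has norm $O(\sqrt{\eta n})$. So projecting it out changes each net vector by $O(\sqrt\eta)$. A union bound in (16) now gives the claim at finite $n$, uniformly over these sets.

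To pass to the limit, approximate an element supported on a thin set by a finite element, and apply soft thresholding at a small level. For fixed $\eta$ and a close enough approximation, the $(1+\theta^2)$-weighted measure of the support increases by at most $\eta$. The finite-$n$ bound therefore applies to the approximation, and the claim follows by continuity. ∎

**Lemma 9.** *Let $z$ be a probe and let $z'$ be a Gaussian point avoiding its seed. Mark the objects at $z'$ by primes. Let $\Xi=\{\xi_1,\dots,\xi_d\}$ consist of $d\ge2$ new seeds, and put $Y=\prod_j\sin(\hat E\xi_j)$ and $Y'=\prod_j\sin(\hat E'\xi_j)$.*

*(a) There is a layer constant $\rho$, with $1=\rho_1>\dots>\rho_{L-1}>0$, such that for all $v\in\mathcal H$ avoiding $\Xi$,*
$$
\mathbb E_\Xi\big[Y\,\hat E\hat E'^T(Y'v)\big]=\rho\,(\mathrm e^{-1}\sinh\rho)^d\,v .
$$

*(b) There are layer constants $k_0$ and $k_1>0$ such that $\mathbb E_{\xi_1}[(\hat EH'\xi_1)\sin(\hat E\xi_1)]=k_0+k_1D'$.*

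*Proof.* We may compute $\mathbb E_\Xi$ by integrating out the seeds at finite $n$. Indeed, both operations are approximated within $O(N^{-1/2})$ by the average of $N$ independent copies.

(a) Let $K=\hat E\hat E'^T$, and let $\rho_\ell$ be the limiting normalized trace of its $\ell$-th diagonal block. This is the correlation of $E_\ell\xi_1$ and $E_\ell'\xi_1$. By Lemma 2(b),
$$
\rho_1=1,\qquad\rho_{\ell+1}=\rho_\ell\,\frac{\langle D_\ell,D_\ell'\rangle}{\|D_\ell\|\|D_\ell'\|}.
$$
The fraction lies in $(0,1)$, because given $D'$ the variable $g$ takes both signs with positive probability.

By (16), $K-\rho$ is the sum of a matrix with entries uniformly $o(1)$ and a matrix of bounded rank, both of bounded norm. Hence $\sum_{i,j}(K-\rho)_{ij}^4=o(n)$. In the same way, the rows $\hat e_i$ of $\hat E$ and $\hat e_i'$ of $\hat E'$ have norm $1+o(1)$ for all but $o(n)$ indices.

Integrating out $\Xi$ gives
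$$
\mathbb E[Y_iY_j']=\Big(\mathrm e^{-(\|\hat e_i\|^2+\|\hat e_j'\|^2)/2}\sinh K_{ij}\Big)^d .
$$
For bounded finite $v$, the terms $j\ne i$ in $\sum_jK_{ij}\mathbb E[Y_iY_j']v_j$ add up to $O(\sum_{j\ne i}|K_{ij}|^3)$. By Cauchy–Schwarz, the sum over $i$ of their squares is $O(\sum_{i\ne j}K_{ij}^4)=o(n)$. The terms $j=i$ give the stated formula. It extends to all $v$ by continuity.

(b) Integrating out $\xi_1$ gives $\mathrm e^{-\|\hat e_i\|^2/2}(\hat EH'\hat E^T)_{ii}$. In layer $\ell$ we have $J'=F_\ell'D_\ell'E_\ell'$, so
$$
(E_\ell H'E_\ell^T)_{ii}=\|F_\ell'D_\ell'u_i\|^2,\qquad u_i=E_\ell'E_\ell^T\mathsf e_i,
$$
where $\mathsf e_i$ is a coordinate vector. A perturbation of bounded rank and norm changes these numbers by $o(1)$ on average over $i$. We may therefore ignore the vectors fixed by $W$.

First replace $A_{\ell+1}$ by $A_{\ell+1}W$. By (16), the number above equals $\overline{\operatorname{tr}}(F_\ell'^TF_\ell')\,\|D_\ell'u_i\|^2+o(1)$. This trace converges to the variance of $F_\ell'^T\epsilon/\sigma$, which is positive by the proof of (5).

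Next replace $A_\ell$ by $WA_\ell$, so that $u_i=WXW^T\mathsf e_i$ with $X=E_\ell'E_\ell^T$. By (16), the $i$-th entry of $u_i$ tends to $\beta=\rho_\ell\sqrt{c_\ell c_\ell'}>0$, and $\|u_i\|^2$ tends to $\beta'=\lim\overline{\operatorname{tr}}(X^TX)$. The last limit exists by Lemma 1, since $\operatorname{tr}(X^TX)$ is approximated by the quadratic form of $E_\ell'^TE_\ell'E_\ell^TE_\ell$ at a new seed.

Given $W^T\mathsf e_i$, the component of $u_i$ orthogonal to $\mathsf e_i$ has a uniformly random direction. Writing $\bar D$ for the limiting fraction of active neurons of this layer at $z'$, we obtain
$$
\|D_\ell'u_i\|^2=\beta^2D_i'+\bar D\,(\beta'-\beta^2)+o(1).
$$
This is an affine function of $D_i'$ with positive slope, as claimed. ∎
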